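# Minimum Energy per Bit of Ultra-Sparse Hybrid LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely hybrid LDPC codes can approach the Shannon limit $E_b/N_0=\ln 2$ on the binary-input Gaussian channel, when variable degrees are at most two, group orders are at most $q$, and the rate is free. With the triangular parity-check matrices of Sassatelli and Declercq, the smallest gap is $\Theta(\ln q/q)$ as $q\to\infty$. The lower bound holds for all graphs, linear labels and decoders, and spatially coupled codes attain its order under belief propagation. For codes over $GF(q)$ with the same degree bound, the smallest gap under optimal decoding is $\Theta(q^{-1/4}(\ln q)^{-3/2})$. For hybrid codes that need not be triangular, the gap is zero from $q=4$ on.

## I. Introduction

Non-binary LDPC codes are often chosen ultra-sparse, with variable nodes of degree at most two. Sassatelli and Declercq [1]–[3] proposed mixing symbols of different orders in one codeword, and recommended these hybrid codes for low rates. In [1] they restrict the parity-check matrix to be triangular, which makes encoding easy. They then compare ultra-sparse hybrid codes with $GF(q)$ codes through a stability condition.

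Stability only describes the end of decoding. It does not say how much energy is saved by mixing orders, or how much is lost to the triangular form. We answer both questions, up to constant factors, for the binary-input Gaussian (BI-AWGN) channel.

| Ultra-sparse class | Least $E_b/N_0-\ln2$ over all rates | Decoder used for the upper bound |
|---|---|---|
| Codes over $GF(q)$ | $\Theta\big(q^{-1/4}(\ln q)^{-3/2}\big)$ | maximum likelihood (ML) |
| Triangular hybrid, orders $\le q$ | $\Theta(\ln q/q)$ | belief propagation (BP) |
| All hybrid, orders $\le q$, with $q\ge4$ | $0$ | BP |

The closest earlier results are numerical. Kasai et al. [4] observed that multiplicatively repeated $GF(256)$ codes, which belong to the first class, keep a gap to $\ln 2$ as their rate decreases. Wu and Li Ping [5] estimated a limit near $-1.3$ dB for turbo-Hadamard codes. Threshold bounds for binary and non-binary cycle codes under discrete noise appear in [6], [7]. Coupled codes approach capacity when their degrees or repetition factors grow [8], [9]. We know of no earlier determination of the order in $q$ for either of the first two classes.

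Our lower bounds follow Gallager's principle that local dependence between code bits costs rate [10]. The triangular construction is a coupled turbo-like code [11], and its analysis adapts the potential method of [12]. The third line of the table is a short consequence of [8] and Forney's normal realizations [13].

Section II defines the classes, and Section III proves the local estimates. Section IV proves the three results. Section V compares the classes on a common channel.

## II. Three Classes of Ultra-Sparse Codes

Let $q=2^p$ and $G(q)=(\mathbb Z/2\mathbb Z)^p$. In a hybrid code, every symbol and every check has its own group of this form. Check $i$ imposes $\sum_jA_{ij}x_j=0$, where the nonzero labels $A_{ij}$ are injective linear maps into the group of the check.

The code is *ultra-sparse* if each symbol occurs in at most two checks. It is *triangular* if the checks can be ordered so that each has its own redundancy symbol, of the same order as the check, which occurs in no earlier check. The other symbols carry the information. In [1] the orders are also sorted. Our lower bound does not need this, and our triangular construction respects it.

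A code bit $x$ is received as $\sqrt{2\rho}\,(-1)^x+Z$, with $Z\sim\mathcal N(0,1)$. We call $\rho$ the energy of the bit. Information is measured in nats, so the capacity is $C=\rho-O(\rho^2)$. A code with $N$ bits, of which $K$ are information bits, uses $\gamma=E_b/N_0=N\rho/K$.

**Definition 1.** The *minimum energy* of a class is the infimum of the $\gamma$ for which it contains codes with $E_b/N_0\le\gamma$ and arbitrarily small information-bit error rate. Any decoder is allowed. We write:

- $\gamma_{nb}(q)$ for ultra-sparse $GF(q)$-linear codes, triangular or not;
- $\gamma_{tri}(q)$ for ultra-sparse triangular hybrid codes with all orders at most $q$;
- $\gamma_{all}(q)$ for all ultra-sparse hybrid codes with all orders at most $q$.

## III. Properties of Blocks and Chains

### A. The information loss of a block

Let $X$ be a uniform codeword. A *block* $S$ is a set of code bits, with total energy $E_S$. Its *loss* is
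$$D_S=E_S-I(X_S;Y_S)=D\big(P_{Y_S}\,\|\,\mathcal N(0,I)\big).$$
Write $D$ for the loss of the whole code. If each bit lies in at most $r$ blocks of a family, Shearer's entropy inequality gives
$$\sum_S D_S\le rD. \tag{1}$$
As the error rate tends to zero, Fano's inequality gives
$$\gamma\ge\ln2+D/K-o(1). \tag{2}$$
Splitting a bit into two copies that share its energy does not change $D$. We therefore allow unequal bit energies $\rho_j$ in this subsection. Let $Q$ be the Gaussian tail function.

**Lemma 1.** If $X_S$ takes at most $M$ values, then $D_S\ge\Gamma_M(E_S)$, where
$$\Gamma_M(E)=\int_0^E Q\Big(\frac{\ln M-t}{\sqrt{2t}}\Big)\,dt .$$
The function $\Gamma_M$ is increasing and convex.

*Proof.* Let $L$ be the density of $Y_S$ relative to pure noise. Since $\mathbb E[1/L(Y_S)]=1$,
$$D_S=\mathbb E[\ln L+1/L-1]\ge\mathbb E\,\varphi(\ln L),\qquad \varphi(u)=(u+e^{-u}-1)\mathbf 1_{u>0}.$$
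By linearity, $X_S$ is uniform on its range. Keeping only the transmitted word in $L$ gives $\ln L\ge W-\ln M$, with $W\sim\mathcal N(E_S,2E_S)$. As $\varphi$ is nondecreasing, $D_S\ge\mathbb E\varphi(W-\ln M)$.

The derivative of this expectation in $E_S$ is $\mathbb E(\varphi'+\varphi'')(W-\ln M)=\Pr[W>\ln M]$. This is the integrand of $\Gamma_M$, and it increases with the energy. □

**Lemma 2.** Let $S$ consist of $k$ consecutive *cells*, each of energy 1. For each interval $I$ of $|I|\ge2$ cells, suppose that $X_I$ takes at most $M_I$ values. Then
$$D_S\ge\frac14\min\Big\{\sum_I\frac{e^{2|I|}}{4M_I},\ \frac{e^{-6k}}{36}\Big\}.$$

*Proof.* Let $\Sigma=\sum_{j\in S}2\rho_j(-1)^{X_j}$, and let $\Sigma_i$ be the part of this sum from cell $i$. Norms are taken under pure noise. By linearity,
$$\chi^2:=\|L-1\|_2^2=\mathbb Ee^\Sigma-1.$$
Every product of signs $(-1)^{X_j}$ has mean 0 or 1. Hence every monomial in the $\Sigma_i$ has nonnegative mean. Put $\psi(u)=e^u-1-u\ge0$.

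We first compare $D_S$ with $\chi^2$. Let $\tilde L$ be the density with all energies doubled. The Ornstein–Uhlenbeck operator with correlation $1/\sqrt2$ sends $\tilde L$ to $L$, and is a contraction from $L^2$ to $L^3$ [14]. Differentiation shows that $(e^u-1)^2\le2e^{\max(u,0)}\psi(u)$. Since $\Sigma\le 2k$,
$$\|L-1\|_3^2\le\mathbb Ee^{2\Sigma}-1=\mathbb E(e^\Sigma-1)^2+2\chi^2\le4e^{2k}\chi^2 .$$
The inequality $L\ln L-L+1\ge\frac12(L-1)^2-\frac16(L-1)^3$ now gives
$$D_S\ge\tfrac12\chi^2-\tfrac43e^{3k}\chi^3.$$
This is at least $\chi^2/4$ if $\chi\le e^{-3k}/6$. Otherwise, scale all energies down until $\chi=e^{-3k}/6$, which can only lower $D_S$ by data processing. Thus $D_S\ge\frac14\min\{\chi^2,e^{-6k}/36\}$.

Next, expand $\prod_i(1+(e^{\Sigma_i}-1))$ and group the terms by their first and last cell. Dropping monomials of nonnegative mean gives
$$\chi^2\ge\sum_{i<j}\mathbb E\big[\psi(\Sigma_i)\,e^{\Sigma_{i+1}+\dots+\Sigma_{j-1}}\,\psi(\Sigma_j)\big].$$
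Each integrand is nonnegative. For $I=[i,j]$, the event $X_I=0$ has probability at least $1/M_I$. On this event the integrand is at least $e^{2|I|}/4$, because $\psi(2)\ge e^2/2$. □

### B. The $G(2)$–$G(q)$ chain

Fix an integer $\nu\ge1$. A *chain* has redundancy symbols $r_1,r_2,\ldots\in G(q)$, with $r_0=0$, and checks $A_jr_j+A_j'r_{j-1}=0$. Each of the checks $1,\nu+1,2\nu+1,\ldots$ also receives one binary *input*, through an injective map $G(2)\to G(q)$. All labels are independent and uniform.

After a change of basis in each $r_j$, the chain becomes
$$s_n=s_{n-1}+u_ng_n .$$
Here the $u_n$ are the inputs, and the $g_n$ are independent uniform nonzero vectors. Each state $s_n$ is sent $\nu$ times, through independent uniform invertible maps.

We choose the channel so that
$$(2\nu p+1)\,C=\ln2+2\eta,\qquad \eta=\alpha\ln q/q. \tag{3}$$
The constant $\alpha$ is fixed in Lemma 4. We take $q$ large enough that $\eta\le1/p$ and $C\le1/(2p)$. The implied constants in this subsection then depend on neither $\alpha$ nor $\nu$.

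The information density of one bit is distributed as $\imath=V-\ln\cosh V$, with $V\sim\mathcal N(2\rho,2\rho)$. Its mean is $C$. For bounded $s$, Taylor expansion gives
$$\ln\mathbb Ee^{s\imath}=(s+s^2)\rho+O(\rho^2). \tag{4}$$

We use the following notation for binary symmetric-output channels.

- $c$ is the BI-AWGN channel.
- $H(a)$ and $\mathfrak B(a)$ are the conditional entropy and the Bhattacharyya parameter of $a$.
- $a\circledast b$ observes one bit through both channels independently.
- $b\succeq a$ means that $b$ is degraded with respect to $a$.
- A convex combination of channels is a mixture whose index is known to the receiver.

Two standard inequalities [8], [15] are
$$H(a\circledast b)\ge H(a)H(b)/\ln2,\qquad \mathfrak B(a)^2\le H(a)/\ln2. \tag{5}$$

**Definition 2.** Put $\langle a,b\rangle=H(a\circledast b\circledast c)$, extended bilinearly. Suppose that the inputs of a chain are observed through $a\circledast c$ and that its labels are known.

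- $T(a)$ is the extrinsic channel of one input in a two-sided infinite chain.
- $\Phi(a)$ is $1/q$ times the conditional entropy of the uniform vector $(s_0,u_1,\dots,u_q)$, given the observations of $s_1,\dots,s_q$ and $u_1,\dots,u_q$.

**Lemma 3.** If $b\succeq a$ and $b'\succeq a'$, then
$$\langle b-a,b'-a'\rangle\ge0,\qquad \Phi(b)-\Phi(a)\ge\langle b-a,T(a)\rangle .$$

*Proof.* Generate $Y_b$ from $Y_a$. Then
$$\langle b-a,a'\rangle=I(X;Y_a|Y_b,Y_c)-I(Y_{a'};Y_a|Y_b,Y_c),$$
which can only grow when $a'$ is degraded. This proves the first claim.

For the second, replace $a$ by $b$ at one input at a time. By the chain rule, each of the $q$ replacements adds $\langle b-a,\tau\rangle$ to the entropy, where $\tau$ is the current extrinsic channel of that input. Since $\tau\succeq T(a)$, the first claim applies. □

**Lemma 4.** There is an absolute constant $\alpha$ such that, for all large $q$, all $\nu$, and all $a$ with $H(a\circledast c)\ge(\ln2)/100$,
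$$\Phi(a)\le\tfrac12\langle a,a\rangle-1/q .$$

*Proof.* By symmetry, assume that zero is sent. Let $\lambda_n$ be the observed likelihood ratio of $u_n=1$ to $u_n=0$. Then $\mathbb E\lambda_n\le1$. Put
$$h=H(a\circledast c)=\mathbb E\ln(1+\lambda_n),\qquad\delta=\ln2-h.$$
Let $W_n$ be $q/(q-1)$ times the total information density of the $\nu p$ bits carrying $s_n$. By (3) and (4), for $|s|\le1$,
$$\tfrac12H(c)+\eta\le\mathbb EW_n=\tfrac12\ln2+O(1/p),\qquad \ln\mathbb Ee^{sW_n}=\tfrac12(s+s^2)\ln2+O(1/p). \tag{6}$$
Put $\xi_n=W_n-\ln(1+\lambda_n)$ and $\epsilon=1/(q-1)$. The $\xi_n$ are i.i.d. Their variance is bounded, by (6) and $\ln(1+x)\le\sqrt x$.

We have $q\Phi(a)=\mathbb E\ln Z$, where $Z$ is the sum, over all paths, of the likelihood ratio to the zero path. Fix the channel outputs and average $Z$ over the labels. For a symbol with information density $\imath$, the average likelihood ratio of a nonzero value is
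$$(qe^{-\imath}-1)/(q-1)\le e^{-\imath q/(q-1)},$$
by Bernoulli's inequality. A nonzero state therefore contributes at most $e^{-W_n}$. It returns to zero only on input 1, and then with probability $\epsilon$. Classifying states as zero or nonzero gives
$$\mathbb E_{\rm labels}Z\le(1,q)\,\mathbf M_1\cdots\mathbf M_q\binom11,\qquad \mathbf M_n=\begin{pmatrix}1&e^{-\xi_n}\\ \epsilon(1+\lambda_n)&e^{-\xi_n}\end{pmatrix}. \tag{7}$$
By Jensen's inequality, $q\Phi(a)$ is at most the expected logarithm of this bound.

*Case $\delta\ge0.03$.* Cut the product into groups of $k$ factors, where $k$ is a fixed power of two. Bound each group by the sum of its entries.

In the first group, the terms using a lower-left entry have total mean $O_k(\epsilon)$. The other $k+2$ terms have the form $e^{-\xi_{j+1}-\dots-\xi_k}$, with $0\le j\le k$, and one of them equals 1. By Doob's inequality, their largest logarithm has mean at most $k(-\mathbb E\xi_1)^++O(\sqrt k)$. Hence, as $q\to\infty$,
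$$\Phi(a)\le(h-\tfrac12\ln2)^++O(k^{-1/2})+o(1),$$
uniformly in $a$. By (5), $\langle a,a\rangle\ge h^2/\ln2$. Moreover,
$$\frac{h^2}{2\ln2}-(h-\tfrac12\ln2)^+=\frac{\min(h,\delta)^2}{2\ln2},$$
which is bounded away from zero. Taking $k$ large and then $q$ large settles this case.

*Case $\delta<0.03$.* For a channel $b$, write $\mu_b=\mathbb E[(-1)^X|Y_b]$. Its capacity is
$$\sum_{k\ge1}\frac{\mathbb E\mu_b^{2k}}{2k(2k-1)}\ge\tfrac12\mathbb E\mu_b^2 .$$
Thus $\mathbb E(1+\lambda_n)^{-1}=\frac12(1+\mathbb E\mu_{a\circledast c}^2)\le\frac12e^{2\delta}$. With (6), this yields
$$\mathbb Ee^{\xi_n}\le e^{2\delta+O(1/p)},\qquad \mathbb Ee^{\xi_n/2}\le2^{-1/8}e^{\delta+O(1/p)}\le e^{-1/20}. \tag{8}$$

Let $V_i=\sum_{j\ge0}e^{\xi_{i+1}+\dots+\xi_{i+j}}$. Factor $e^{-\xi_n}$ out of each $\mathbf M_n$, and describe each term of (7) by its runs of zero states. The bound (7) is then at most
$$e^{-\xi_1-\dots-\xi_q}\,(q+V_0)\prod_{i=1}^q(1+\epsilon e^{W_i}V_i).$$
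Split $V_i$ at $j=10\ln q$. Use $\ln(1+x+y)\le x+\sqrt y$, the subadditivity of the square root, and (8). This gives
$$\mathbb E\ln(1+\epsilon e^{W_i}V_i)=O(q^{20\delta-1}\ln q),\qquad \mathbb E\ln(q+V_0)\le\ln q+O(1).$$
Setting $J=\langle a,a\rangle-2h+H(c)$, we obtain from (6)
$$\tfrac12\langle a,a\rangle-\Phi(a)\ge\tfrac12J+\eta-O(q^{20\delta-1}\ln q). \tag{9}$$

Lemma 3, with $b=b'$ the useless channel, shows that $J\ge0$. If $\delta\le2/p$, then $q^{20\delta}=O(1)$, and a large $\alpha$ makes (9) exceed $1/q$.

Suppose that $\delta>2/p$. We have $H(a)=h+C-I(Y_a;Y_c)$, where
$$I(Y_a;Y_c)=\sum_{k\ge1}\frac{\mathbb E\mu_a^{2k}\,\mathbb E\mu_c^{2k}}{2k(2k-1)}\le C\,\mathbb E\mu_a^2\le2C\delta .$$
By (5), $\langle a,a\rangle\ge hH(a)/\ln2$. Hence
$$J\ge\delta^2/\ln2-4C\delta\ge0.4\,\delta^2\ge1.6/p^2.$$
This dominates the error term of (9), which is $O(q^{-0.4}\ln q)$. □

The last lemma is a stability estimate. It uses the factor $1/(q-1)$ identified in [1], but does not rely on the theorem there.

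**Lemma 5.** For all large $q$, if $\beta=\mathfrak B(a\circledast c)\le0.1$, then $\mathfrak B(T(a))\le\beta/2$.

*Proof.* Averaged over the labels, a nonzero state has Bhattacharyya factor
$$z=\Big(\frac{(1+e^{-\rho})^p-1}{q-1}\Big)^{\nu}\le\Big(\frac{1+e^{-\rho}}2\Big)^{\nu p}=2^{-1/4}+O(1/p)\le0.85 .$$
Observe a finite window, with free ends, around the input $u_0$. A path with $u_0=1$ is the disjoint sum of a path with $u_0=0$ and one excursion from the zero state that contains step 0. So the extrinsic likelihood ratio is at most the sum of the likelihood ratios of these excursions. Take square roots term by term, and then expectations.

An excursion with $l$ nonzero states has $l+1$ possible positions. Its first and last inputs equal 1, and its last step reaches zero with probability $1/(q-1)$. Since $1.1z<1$, the contribution of excursions reaching an end of the window vanishes as the window grows. Therefore
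$$\mathfrak B(T(a))\le\frac{\beta}{q-1}\sum_{l\ge1}(l+1)z^l(1+\beta)^{l-1}=O(\beta/q).\qquad\square$$

## IV. The Minimum Energy per Bit

### A. Triangular hybrid codes

**Theorem 1.** As $q\to\infty$,
$$\gamma_{tri}(q)=\ln2+\Theta(\ln q/q).$$
Moreover, for all large $q$ and every $\nu\ge1$, there are ultra-sparse triangular $G(2)$–$G(q)$ codes, with check degrees at most 3, whose BP bit error rate on the channel (3) is arbitrarily small. Their rate $R$ satisfies $1-R\ln2/C=O(\ln q/q)$, uniformly in $\nu$.

*Proof.*

**• Lower bound.** Take a code of the class with small error rate. By (2), it suffices to show that $D=\Omega(K\ln q/q)$.

*The forest.* Create one node for each redundancy symbol. Create one node for each occurrence of an information symbol in a check, or one isolated node if it occurs in none. Assign the transmitted bits of each information symbol to one of its nodes.

The parent of a node is the redundancy symbol of the check that it feeds, if there is one. The degree bound and the triangular form make this a forest. Each redundancy node is a linear function of its children.

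Give an information node of $k$ bits the weight $k$, and give redundancy nodes weight zero. The total weight is at most $2K$. Call a node *small* if its subtree has weight at most $p/2$, and *large* otherwise.

*Small nodes.* A maximal small subtree of weight $t$ carries at most $2^t-1\le t\sqrt q$ distinct nonzero linear forms of the information bits. After merging equal forms, the small nodes use at most $2K\sqrt q$ real Gaussian channels. If their total energy is $E_0$, the Gaussian capacity formula gives
$$D\ge E_0-K\sqrt q\,\ln\Big(1+\frac{E_0}{K\sqrt q}\Big).$$
For $E_0\ge K/(2p)$ this is $\Omega(K/(p^2\sqrt q))$, which is more than we need. By (2), we may therefore assume that the large nodes have energy at least $(1-1/p)K\ln2$.

*Large nodes.* Let $B$ be the number of large nodes with no large child. Their subtrees are disjoint, so $Bp\le4K$.

Partition the large nodes into upward paths. A path starts at a node with zero or at least two large children, and continues while the parent has exactly one large child. There are at most $2B$ paths.

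For a non-initial node $u$ of a path, let $t_u$ be the total weight of the subtrees of its small children. The value of $u$ is determined by its predecessor and $t_u$ bits. These subtrees are disjoint from each other and from the $B$ subtrees above. Thus
$$\sum_ut_u\le2(K-Bp/4). \tag{10}$$

List the bits of each path in node order. Cut the list into cells of energy 1, splitting bits when necessary and discarding the remainder. For an interval $I$ of cells, let $t(I)$ be the sum of $t_u$ over the nodes after that of its first bit, up to that of its last bit. Then $X_I$ takes at most $M_I=q2^{t(I)}$ values.

*Summing the losses.* Let $m=\lfloor(\ln q)/9\rfloor$. Cut each path into blocks every $m$ cells, with a uniformly random offset. For large $q$ we have $m^2e^{2m}/(4q)\le e^{-6m}/36$. So, in every block, the minimum in Lemma 2 is its first term. An interval of at most $m/2$ cells is uncut with probability at least $1/2$. By (1),
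$$D\ge\frac1{32q}\sum_{r=2}^{\lfloor m/2\rfloor}\ \sum_{|I|=r}e^{2r-t(I)\ln2}. \tag{11}$$

A path of energy $E$ has at least $E-r$ intervals of $r$ cells. Their total number $N_r$ therefore satisfies
$$N_r\ge\big((1-1/p)K-Bp/9\big)\ln2 .$$
For large $p$, this is at least $K/3$ and also at least $(1-1/p)(K-Bp/4)\ln2$.

Each $t_u$ is counted in at most $r$ of these intervals. By (10), the average of $t(I)\ln2$ over them is at most $2r/(1-1/p)\le2r+1$. By Jensen's inequality, each inner sum of (11) is at least $K/(3e)$. There are $\Theta(\ln q)$ values of $r$, so $D=\Omega(K\ln q/q)$.

**• Upper bound.** Place a chain with $n$ inputs at each position $1,\dots,q^2$, where $2(2q+1)$ divides $n$. Divide the inputs at position $i$ at random into equal classes $(i,j)$, for $|j-i|\le q$.

Match class $(i,j)$ uniformly with class $(j,i)$, and class $(i,i)$ within itself. Each matched pair is one information bit, which is also transmitted. If $j$ is not a position, set the inputs of class $(i,j)$ to zero.

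The code is triangular and ultra-sparse, and its check degrees are at most 3. Its rate satisfies
$$R\ge\frac{1-2/q}{2\nu p+1}.$$
By (3), $1-R\ln2/C=O(\ln q/q)$. For $\nu=q$ we have $\rho/C=1+O(1/q)$, and hence $\gamma=\rho/R=\ln2+O(\ln q/q)$. It remains to show that BP succeeds.

As $n\to\infty$, the graph is locally a tree of infinite chains with independent uniform classes, so density evolution applies [15]. Extend the positions to all $i\ge1$. This turns known inputs into unknown ones, and can only degrade the messages.

Let $a_i$ be the channel from an input at position $i$ to all observations on the chain side of it in the infinite tree. By martingale convergence, $a_i$ is the limit of the BP message as the number of iterations grows. Let $a_i$ be the perfect channel for $i\le0$. Then
$$a_i=T(\bar a_i)\quad(i\ge1),\qquad \bar a_i=\frac1{2q+1}\sum_{|j-i|\le q}a_j .$$
The tree at position $i$ is the tree at position $i+1$ with more inputs revealed, so $a_{i+1}\succeq a_i$.

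Put $m_{jk}=\langle a_j-a_{j-1},a_k-a_{k-1}\rangle$. These numbers are symmetric in $j,k$, and nonnegative by Lemma 3. Their sum is $\lim_i\langle a_i,a_i\rangle$. Since $T(\bar a_i)\succeq a_i$ for every integer $i$, Lemma 3 gives
$$\Phi(\bar a_{i+1})-\Phi(\bar a_i)\ge\langle\bar a_{i+1}-\bar a_i,a_i\rangle=\frac1{2q+1}\sum_{|j-i-1|\le q}\ \sum_{k\le i}m_{jk}.$$

Sum over $i$. The term $m_{jk}$ occurs once for each integer in $[-q,q]$ that exceeds $k-j$. The counts for $(j,k)$ and $(k,j)$ add up to at least $2q$. Since $\Phi\ge0$ and $a_{i+q}\succeq\bar a_i$,
$$\lim_i\Phi(a_i)\ge\frac q{2q+1}\lim_i\langle a_i,a_i\rangle\ge\frac12\lim_i\langle a_i,a_i\rangle-\frac{\ln2}{4q}.$$
By monotonicity in $i$, this contradicts Lemma 4 unless $H(a_i\circledast c)<(\ln2)/100$ for all $i$. By (5), $\beta=\sup_i\mathfrak B(a_i\circledast c)$ is then at most $0.1$. Lemma 5 gives $\beta\le\beta/2$, so $\beta=0$ and the error rate tends to zero. □

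### B. Codes over $GF(q)$

**Theorem 2.** For every $q$, $\gamma_{nb}(q)\ge\ln2+\Gamma_{q^2}(\ln q)/p$. As $q\to\infty$,
$$\gamma_{nb}(q)=\ln2+\Theta\big(q^{-1/4}(\ln q)^{-3/2}\big).$$

*Proof.*

**• Lower bound.** Delete the symbols that are identically zero, which only lowers $\gamma$. A check of degree two makes its two symbols proportional. Use it to eliminate one of them, and assign the bits of both to the other. Column weights remain at most two.

Repeat this, and delete empty checks. No check of degree one can arise, since no symbol is identically zero. We end with $n$ symbols and $m$ checks of degree at least three, where $n-m\le K/p$.

Now form the following blocks:

- for a check of degree three, its three symbols;
- for a check of degree $d\ge4$, a partition of its symbols into $\lceil d/2\rceil\le d-2$ sets of size at most two;
- for a symbol of degree $d<2$, the symbol alone, taken $2-d$ times.

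Each block takes at most $q^2$ values, and each bit lies in exactly two blocks. The number of blocks is at most
$$\sum_{\rm checks}(d-2)+\sum_{\rm symbols}(2-d)=2(n-m)\le2K/p.$$
Add empty blocks until there are $2K/p$. Their mean energy is then $p\gamma$. By (1), Lemma 1 and convexity, $D\ge(K/p)\Gamma_{q^2}(p\gamma)$. With (2), this proves the first claim.

Finally, the range $\ln q-1\le t\le\ln q$ contributes $\Omega(q^{-1/4}/\sqrt{\ln q})$ to the integral $\Gamma_{q^2}(\ln q)$.

**• Upper bound.** We use multiplicative repetition [4] and a Peierls-type count. Cubic Ramanujan graphs [16] give arbitrarily large cubic graphs on $n$ vertices with two properties. Their girth is $g=\Omega(\ln n)$. Every set of $u\le n/2$ vertices has at least $\kappa u$ boundary edges, for an absolute constant $\kappa\in(0,1)$.

Put a symbol on each edge and a check on each vertex, with independent uniform nonzero coefficients. Replace each edge symbol by its $q-1$ nonzero multiples, joined in a path by checks of degree two. The code is ultra-sparse, and $K\ge pn/2$.

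The $q$ signals of an edge form a regular simplex. They are equivalent to orthogonal signals of a slightly larger energy $E$. We choose
$$E=\ell/3+\eta,\qquad\ell=\ln(q-1),\qquad\eta=\alpha' q^{-1/4}/\sqrt{\ln q},$$
with $\alpha'$ a large constant. Then $\gamma\le3E/p\le\ln2+3\eta/p$. We show that, for large $q$, the ML block error probability tends to zero as $n\to\infty$.

Send zero. On edge $e$, the likelihood ratio of a value $x\ne0$ is $e^{W_e(x)-W_e}$. These variables $W_e(x),W_e$ are independent, with $W_e\sim\mathcal N(E,2E)$ and $\mathbb Ee^{W_e(x)}=1$.

If ML decoding fails, some codeword with connected support has likelihood ratio at least 1. This support contains a cycle, so its vertex set $U$ has size at least $g$. A fixed word whose support has vertex set $U$ satisfies the checks with probability at most $e^{-\ell|U|}$. Given the $W_e$, the error probability is therefore at most $\sum_UF(U)$, over connected $U$ with $|U|\ge g$, where
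$$F(U)=e^{-\ell|U|}\prod_{e\subset U}(1+e^{\ell-W_e}).$$
There are at most $n9^u$ connected sets of size $u$. Below, $b$ denotes the number of boundary edges of a set.

*Sets of size $u\le n/2$.* Such a set contains $(3u-b)/2$ edges. For $s=\kappa/6$ we have $\mathbb E(1+e^{\ell-W_e})^s\le2e^{\ell(2s+s^2)/3}$. Hence
$$\mathbb EF(U)^s\le3^ue^{\ell(s^2u/2-sb/3)}\le(3e^{-\ell\kappa^2/24})^u .$$
For large $q$, the sum of these bounds over all connected sets with $u\ge g$ tends to zero. So this part of $\sum_UF(U)$ tends to zero in probability.

*Larger sets.* Let $\mathcal V$ be the set of all vertices. Decomposing $\mathcal V\setminus U$ into components gives
$$\sum_{|U|>n/2}F(U)\le F(\mathcal V)\prod_S(1+f(S)),\qquad f(S)=e^{\ell|S|}\prod_{e\text{ meeting }S}e^{W_e-\ell}. \tag{12}$$
Here $S$ ranges over nonempty connected sets of size at most $n/2$. We have $\mathbb E\ln(1+e^{\ell-W_e})\le\ell-E+e^{2E-\ell}$. By the law of large numbers, with probability tending to one,
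$$n^{-1}\ln F(\mathcal V)\le-\tfrac32\eta+O(q^{-1/3}). \tag{13}$$

For a single vertex, $\ln f(S)-6\eta\sim\mathcal N(-3E,6E)$. Its density at $x$ is at most $e^{-3E/4-x/2}/\sqrt{12\pi E}$, and $e^{-x/2}\ln(1+e^x)$ is integrable. Thus
$$\mathbb E\ln(1+f(S))=O(q^{-1/4}/\sqrt{\ln q}).$$

A set of size $u\ge2$ meets $k=(3u+b)/2\le3u$ edges. For $0<s\le1$,
$$\mathbb E\ln(1+f(S))\le s^{-1}\mathbb Ef(S)^s\le s^{-1}2^ue^{\ell(s^2k-sb)/3}.$$
If $u<g$, the set induces a tree, so $b=u+2$ and $k=2u+1$. Then $s=2/5$ gives the exponent $-\ell(2u+16)/75$. If $u\ge g$, then $s=\kappa/6$ gives an exponent at most $-\ell\kappa^2u/36$. All sets with $u\ge2$ therefore contribute $O(q^{-4/15})+o(1)$ to the mean of $n^{-1}\sum_S\ln(1+f(S))$.

This normalized sum concentrates. Indeed, the terms with $u\le u_0$ have bounded dependence, so their normalized sum has variance $O_{q,u_0}(1/n)$. The mean of the remaining terms tends to zero as $u_0\to\infty$, uniformly in $n$.

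Combining these estimates with (13), the logarithm of (12), divided by $n$, is at most
$$-\tfrac32\eta+O(q^{-1/4}/\sqrt{\ln q})$$
with probability tending to one. For large $q$, the implied constant does not depend on $\alpha'$. A large $\alpha'$ makes the bound negative. □

### C. Hybrid codes without the triangular form

**Theorem 3.** $\gamma_{all}(q)=\ln2$ if and only if $q\ge4$. For $q\ge4$, the limit is approached under BP.

*Proof.* For $q=2$, Theorem 2 gives a positive gap.

For every binary memoryless symmetric channel, [8] provides coupled binary LDPC ensembles with rates arbitrarily close to capacity and vanishing BP error rate. In each ensemble, all variable nodes have the same degree $d\ge3$. For small $\rho$, these codes have $E_b/N_0$ arbitrarily close to $\ln2$.

Replace each variable node by a cubic tree whose $d$ pendant edges go to its checks. Put a binary symbol on each of the $2d-3$ edges. At each inner vertex, put the $G(4)$ check
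$$x_1(1,0)+x_2(0,1)+x_3(1,1)=0,$$
which says that $x_1=x_2=x_3$.

The result is an ultra-sparse hybrid code that repeats every original bit $2d-3$ times. Send each copy with energy $\rho/(2d-3)$. This changes neither $E_b/N_0$ nor the information available in the computation tree. □

## V. Analysis of the Bounds

Definition 1 lets each class choose its own rate. The separation between Theorems 1 and 2 also holds when both classes use the same channel.

**Proposition.** Let $\rho=\rho(q)\to0$ as $q\to\infty$. If ultra-sparse $GF(q)$ codes of rate at least $R=R(q)$ have arbitrarily small error rate on this channel, then
$$1-R\ln2/C\ge q^{-1/4-o(1)}.$$

*Proof.* Redefine the loss as $D_S=|S|C-I(X_S;Y_S)$. This is the divergence from the output law of independent uniform bits, so (1) still holds. The first part of the proof of Lemma 1 gives $D_S\ge\varphi(1)\Pr[\imath_S\ge\ln M+1]$, where $\imath_S$ is the total information density of the block.

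Take the $2K/p$ blocks from the proof of Theorem 2, of total length $2N$. Fix $\theta\in(0,1)$, and cut them into pieces of $\lfloor\theta\ln q/C\rfloor$ bits. Since $K\ln2\le(1+o(1))NC$, there are $\Omega_\theta(NC/\ln q)$ full pieces.

For each piece and each real $s$, (4) gives $\ln\mathbb Ee^{s\imath_S}/\ln q\to\theta(s+s^2)$. The Gärtner–Ellis theorem then gives
$$\Pr[\imath_S\ge2\ln q+1]=q^{-(2-\theta)^2/(4\theta)+o(1)}.$$
Sum over the pieces by (1), apply Fano's inequality, and let $\theta\uparrow1$. □

**Remark 1.** For $\nu=1$, the codes of Theorem 1 are $(2,3)$-regular away from the boundaries, and have rate about $1/(2\log_2q+1)$. Their relative gap to capacity under BP is $O(\ln q/q)$. On the same channel, reliable ultra-sparse $GF(q)$ codes have a relative gap of at least $q^{-1/4-o(1)}$ under any decoder.

**Remark 2.** To come within $\varepsilon$ of $\ln2$, ultra-sparse triangular hybrid codes need a group order $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$. Ultra-sparse codes over a single field need order $\Theta(\varepsilon^{-4}/\ln^6(1/\varepsilon))$. Up to logarithms, mixing orders thus reduces the length of the decoder's probability vectors to its fourth root. Theorem 1 shows that no triangular ultra-sparse design does better, and Theorem 3 shows that the triangular form is the obstacle.

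**Remark 3.** Our constants are not optimized, and our triangular codes are long and spatially coupled. The results do not rank the classes at $q=256$ or at short lengths, where [4] reports $GF(256)$ codes that outperform earlier hybrid designs. We also do not determine whether BP attains the order in Theorem 2.
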